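# A Short Proof that Support Vector Machines for Regression Have a Bounded Bouligand Influence Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Christmann and Van Messem (2008) computed the Bouligand influence function of support vector machines with a bounded kernel and a convex Lipschitz continuous loss, and showed that it is bounded. Their proof rests on Robinson's implicit function theorem for non-smooth maps and on the open mapping theorem. We give a short, self-contained proof that uses no implicit function, open mapping or fixed point theorem. It consists of one convexity inequality evaluated at two points. The first evaluation shows that the Hessian is invertible, and the second shows that the expected formula is the derivative. The lower bound on the regularization parameter and the moment conditions of the original theorem are not needed.

**Keywords:** Bouligand derivatives, influence function, robustness, strong convexity, support vector machines

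## 1. Introduction

In non-parametric regression one predicts an output $Y$ from an input $X$ with little knowledge of their joint distribution $\mathrm P$. Let $X$ and $Y$ take values in closed sets $\mathcal X\subset\mathbb R^d$ and $\mathcal Y\subset\mathbb R$. Predictions are scored by a measurable loss $L:\mathcal Y\times\mathbb R\to[0,\infty)$. We call $L$ *convex and Lipschitz continuous* if every $L(y,\cdot)$ is convex and these functions have a common Lipschitz constant $|L|_1<\infty$. Given a reproducing kernel Hilbert space (RKHS) $\mathcal H$ with norm $\|\cdot\|$ and a number $\lambda>0$, the support vector machine (SVM) $f_{\mathrm P,\lambda}$ is the minimizer over $\mathcal H$ of

$$\mathcal R_{\mathrm P}(f):=\mathbb E_{\mathrm P}\big[L(Y,f(X))-L(Y,0)\big]+\lambda\|f\|^2. \tag{1}$$

Subtracting $L(Y,0)$ makes the expectation finite for every $\mathrm P$, and it leaves the minimizer unchanged whenever the usual risk is finite. This device is due to Huber (1967), and for SVMs to Christmann et al. (2009).

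The kernel $k$ of $\mathcal H$ will be continuous and bounded, so that $\|k\|_\infty:=\sup_x\sqrt{k(x,x)}<\infty$. The feature map $\Phi(x):=k(\cdot,x)$ is then continuous, and

$$f(x)=\langle f,\Phi(x)\rangle,\qquad \|\Phi(x)\|\le\|k\|_\infty,\qquad |f(x)|\le\|k\|_\infty\|f\|. \tag{2}$$

All $\mathcal H$-valued expectations below are Bochner integrals of a bounded measurable scalar function times $\Phi$.

Robust statistics asks how $f_{\mathrm P,\lambda}$ reacts when a small part of $\mathrm P$ is replaced by another distribution. The influence function of Hampel (1974) describes this reaction to first order. Christmann and Steinwart (2007) computed it for twice continuously differentiable losses by means of the classical implicit function theorem. To treat less smooth losses, Christmann and Van Messem (2008), cited below as CVM, turned to Bouligand derivatives and to the implicit function theorem of Robinson (1991). Christmann et al. (2009) and Van Messem and Christmann (2010) carried the result over to heavy-tailed distributions. Zhang et al. (2024) apply an implicit function theorem to constrained kernel estimators.

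We recall the two notions from Robinson (1991) that occur in the statement. A map $F$ between normed spaces has the *Bouligand derivative* (B-derivative) $A$ at $z$ if $A(th)=tA(h)$ for all $t\ge0$ and $F(z+h)=F(z)+A(h)+o(\|h\|)$. For $G:\mathbb R\times\mathcal H\to\mathcal H$, the B-derivative $S$ of $G(0,\cdot)$ at $f$ is written $\nabla_2^BG(0,f)$. It is *strong* if for every $\eta>0$ there is a $\delta>0$ such that

$$\big\|G(\varepsilon,f+h_1)-G(\varepsilon,f+h_2)-S(h_1)+S(h_2)\big\|\le\eta\|h_1-h_2\| \tag{3}$$

whenever $|\varepsilon|,\|h_1\|,\|h_2\|<\delta$.

The aim of this paper is a direct proof of Theorem 2 of CVM. An implicit function theorem has to construct the perturbed solutions before it can differentiate them. Here they are already given as minimizers, and convexity bounds the distance from any trial function to the minimizer by the gradient at the trial function. It therefore suffices to insert the expected first-order expansion and observe that its gradient is $o(\varepsilon)$.

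The ingredients are classical. The same use of convexity underlies the known stability bounds for SVMs, see Christmann and Steinwart (2007, Theorems 10 and 17) and the references there. Those bounds control the difference quotients but do not show that they converge. The closest argument known to us is that of Wachsmuth (2021, Theorem 12) for strongly monotone generalized equations. He also solves the linearized equation first and then estimates a residual, using resolvents, a local Lipschitz assumption and the contraction principle. We further borrow the limiting argument of Minty (1962) and the closed-range argument of Lax and Milgram (1954). Step 5 of our proof is a variant of the usual comparison of the minimizers of two nearby functions, see Bonnans and Shapiro (2000, Section 4.4). Each of these arguments is written out in full where it is used.

Section 2 states the theorem and compares it with the original. Section 3 applies it to the standard loss functions, and Section 4 is a discussion. The proofs are in the Appendix.

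## 2. Main Result

**Definition 1** *Let $T$ map distributions to $\mathcal H$. Its **Bouligand influence function (BIF)** at $\mathrm P$ in the direction $\mathrm Q\neq\mathrm P$ is*

$$\mathrm{BIF}(\mathrm Q;T,\mathrm P):=\lim_{\varepsilon\downarrow0}\frac{T\big((1-\varepsilon)\mathrm P+\varepsilon\mathrm Q\big)-T(\mathrm P)}{\varepsilon},$$

*provided that the limit exists in the norm of $\mathcal H$.*

This is the form of the definition that CVM derive in their Section 2 and use in their theorem.

We write $\psi(y,t)$ for the slope of $L(y,\cdot)$ at $t$, which CVM denote by $\nabla^B_2L(y,t)$. At a kink, $\psi$ may be either one-sided slope or any value between them, as long as $\psi$ is measurable. Thus $\psi(y,\cdot)$ is non-decreasing, $|\psi|\le|L|_1$, and

$$L(y,s)-L(y,t)\ge\psi(y,t)(s-t)\qquad\text{for all }y,s,t. \tag{4}$$

For two distributions $\mathrm P$ and $\mathrm Q$ put

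$$G(\varepsilon,f):=2\lambda f+\mathbb E_{(1-\varepsilon)\mathrm P+\varepsilon\mathrm Q}\,\psi(Y,f(X))\Phi(X), \tag{5}$$

$$g_{\mathrm P}:=\mathbb E_{\mathrm P}\,\psi(Y,f_{\mathrm P,\lambda}(X))\Phi(X),\qquad g_{\mathrm Q}:=\mathbb E_{\mathrm Q}\,\psi(Y,f_{\mathrm P,\lambda}(X))\Phi(X).$$

**Theorem 2** *Let $k$ be a bounded continuous kernel with RKHS $\mathcal H$, let $L$ be convex and Lipschitz continuous, let $\lambda>0$, and let $\mathrm P\ne\mathrm Q$ be distributions on $\mathcal X\times\mathcal Y$. Suppose that $S:=\nabla_2^BG(0,f_{\mathrm P,\lambda})$ exists and is strong. Then the BIF of $T(\mathrm P):=f_{\mathrm P,\lambda}$ exists and*

$$\|\mathrm{BIF}(\mathrm Q;T,\mathrm P)\|\le 2|L|_1\|k\|_\infty/\lambda. \tag{6}$$

*Moreover, the following statements hold.*

*(a) Suppose that every $\psi(y,\cdot)$ has at every $t$ a B-derivative $\nabla^B_{2,2}L(y,t)$, and that $|\nabla^B_{2,2}L(y,t)(s)|\le\kappa_2|s|$ for a constant $\kappa_2<\infty$. Then $S$ is Lipschitz continuous and*

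$$S(h)=2\lambda h+\mathbb E_{\mathrm P}\,\nabla^B_{2,2}L\big(Y,f_{\mathrm P,\lambda}(X)\big)\big(\langle\Phi(X),h\rangle\big)\,\Phi(X). \tag{7}$$

*(b) If $S$ is continuous and linear, then it has a bounded inverse and*

$$\mathrm{BIF}(\mathrm Q;T,\mathrm P)=S^{-1}(g_{\mathrm P})-S^{-1}(g_{\mathrm Q}). \tag{8}$$

*(c) If $S$ is continuous, linear or not, then the BIF is the unique solution $u$ of $S(u)=g_{\mathrm P}-g_{\mathrm Q}$.*

**Remark 3** Theorem 2 contains Theorem 2 of CVM. That theorem also assumes that $S$ is strong. In addition it assumes the bounded second derivative in (a), finite first moments of $Y$, and $\lambda>\frac12\kappa_2\|k\|_\infty^3$. It writes $\nabla^B_{2,2}L$ as a scalar factor, so that (7) is a bounded linear operator. Its conclusions are existence, boundedness, (7) and (8).

CVM also apply their theorem to losses with kinks. There they set $\nabla^B_{2,2}L=0$ and take "strong" to mean that the right-hand side of (7) satisfies (3), see their inequality (18). Choosing $\varepsilon=0$ and $h_2=0$ in (3) shows that this operator is then $S$, so (b) covers this use as well. Finally, (c) covers second derivatives with two different one-sided slopes. Section 3 shows that (7) is not automatic for losses with kinks, and that (8) can fail if $S$ is not linear.

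**Remark 4** We use the assumption that $S$ is strong only through the following consequence. As $\varepsilon\downarrow0$,

$$r_\varepsilon(h):=\frac{G(\varepsilon,f_{\mathrm P,\lambda}+\varepsilon h)-G(\varepsilon,f_{\mathrm P,\lambda})}{\varepsilon}-S(h)\to0\quad\text{uniformly for }h\text{ in bounded sets.} \tag{9}$$

Indeed, (3) with $h_1=\varepsilon h$ and $h_2=0$ gives $\|r_\varepsilon(h)\|\le\eta\|h\|$ as soon as $\varepsilon<\delta$ and $\varepsilon\|h\|<\delta$.

## 3. Examples

Condition (9) is easy to check for the four losses considered by CVM.

Huber's loss has the slope $\psi(y,t)=\max\{-c,\min\{c,t-y\}\}$, and the logistic loss has $\psi(y,t)=\tanh((t-y)/2)$. They satisfy the hypothesis of (a) with $\kappa_2=1$ and $\kappa_2=1/2$, respectively.

The pinball loss is $\max\{\tau(y-t),(\tau-1)(y-t)\}$ with $\tau\in(0,1)$, and the $\underline\varepsilon$-insensitive loss is $\max\{|y-t|-\underline\varepsilon,0\}$ with $\underline\varepsilon>0$. Their slopes jump where $y-t\in K$, with $K=\{0\}$ and $K=\{-\underline\varepsilon,\underline\varepsilon\}$, respectively.

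**Corollary 5** *In each of the following cases $S$ exists and is continuous, and the conclusions of Theorem 2 hold without the assumption that $S$ is strong.*

1. *The loss satisfies the hypothesis of (a). The distributions $\mathrm P$ and $\mathrm Q$ are arbitrary.*

2. *The loss is the pinball or the $\underline\varepsilon$-insensitive loss, and $\mathrm Q(Y-f_{\mathrm P,\lambda}(X)\in K)=0$. The conditional distributions $\mathrm P(\cdot\,|x)$ have uniformly bounded Lebesgue densities $p(\cdot\,|x)$ that are continuous at the points $f_{\mathrm P,\lambda}(x)+a$, $a\in K$. In this case (8) holds with*

$$S(h)=2\lambda h+\sum_{a\in K}\mathbb E_{\mathrm P}\,p\big(f_{\mathrm P,\lambda}(X)+a\,\big|\,X\big)\,h(X)\Phi(X). \tag{10}$$

For the logistic loss $S$ is always linear, and for Huber's loss it is linear if $\mathrm P(|Y-f_{\mathrm P,\lambda}(X)|=c)=0$. So part 1 gives the formulas of CVM for these two losses, for every $\lambda>0$.

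The density term in (10) is familiar from parametric quantile regression (Koenker, 2005). In place of a density, Corollary 5 of CVM assumes that the intervals of length $\ell$ in a neighborhood of $f_{\mathrm P,\lambda}(x)$ have conditional probability $O(\ell^{1+\xi})$ for some $\xi>0$. We do not adopt this condition, because cutting such an interval into $n$ equal parts and letting $n\to\infty$ shows that its probability is zero.

The next two examples show that the hypotheses in (a) and (b) cannot be dropped. In both, $\mathcal X$ is a single point, $k\equiv1$, $\mathcal H=\mathcal Y=\mathbb R$ and $\lambda=1$. We write $f_\varepsilon$ for the SVM of $(1-\varepsilon)\mathrm P+\varepsilon\mathrm Q$. By (11) below, any zero of $G(\varepsilon,\cdot)$ equals $f_\varepsilon$.

*A loss with a kink.* Take the pinball loss with $\tau=1/2$, let $\mathrm P$ be uniform on $[-1/2,1/2]$, and let $\mathrm Q$ be the point mass at $1$. Then $G(\varepsilon,f)=(3-\varepsilon)f-\varepsilon/2$ for $|f|<1/2$. Hence $f_\varepsilon=\varepsilon/(6-2\varepsilon)$, the derivative $S(h)=3h$ is strong, and the BIF is $1/6$. This agrees with (8) and (10). Putting $\nabla^B_{2,2}L=0$ in (7) would give the wrong value $1/4$.

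*A non-linear $S$.* Take Huber's loss with $c=1$, and let $\mathrm P$ and $\mathrm Q$ be the point masses at $3/2$ and $-3/2$. For $|h|\le1$,

$$G(\varepsilon,\tfrac12+h)=2\varepsilon+2h+(1-\varepsilon)\max\{h,0\}.$$

Hence $f_\varepsilon=\frac12-\varepsilon$, the derivative $S(h)=2h+\max\{h,0\}$ is strong, $g_{\mathrm P}=-1$ and $g_{\mathrm Q}=1$. The BIF is $-1=S^{-1}(-2)$, as (c) states, whereas $S^{-1}(-1)-S^{-1}(1)=-5/6$.

## 4. Discussion

The original proof treats $G(\varepsilon,f)=0$ as a general non-smooth equation. It extends the problem to signed measures, verifies the hypotheses of Robinson's theorem one by one, applies that theorem, and then bounds $S^{-1}$ by the open mapping theorem. The restriction on $\lambda$ enters when the second summand of (7) is estimated in norm.

The proof below uses instead that $G(\varepsilon,\cdot)$ is a subgradient of a strongly convex function. The resulting inequality (11) yields the first-order condition at $\mathrm P$, the invertibility of $S$ for every $\lambda>0$, and the remainder estimate. It never requires $G(\varepsilon,f_\varepsilon)=0$ for $\varepsilon>0$, which is why kinks need no separate treatment. The auxiliary statements in Remark 3 of CVM, such as the existence of solutions for negative $\varepsilon$, record their application of Robinson's theorem. They are not part of the theorem and are not reproved here.

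## Appendix A. Proofs

### A.1 Proofs for the Results in Section 2

For completeness we first recall why the SVM is well defined. By (2), the function $\mathcal R=\mathcal R_{\mathrm P}$ in (1) is continuous and satisfies $\mathcal R(f)\ge\lambda\|f\|^2-|L|_1\|k\|_\infty\|f\|$, so its infimum is finite. Convexity of $L$ and the parallelogram law give

$$\tfrac\lambda4\|f-g\|^2\le\tfrac12\mathcal R(f)+\tfrac12\mathcal R(g)-\inf\mathcal R .$$

Hence minimizing sequences are Cauchy, and there is exactly one minimizer.

**Proof of Theorem 2.** For $\varepsilon\in[0,1]$ let $\mathcal R_\varepsilon$ be the function (1) for the distribution $(1-\varepsilon)\mathrm P+\varepsilon\mathrm Q$, and let $f_\varepsilon$ be its minimizer. Thus $f_0=f_{\mathrm P,\lambda}$. Put $v:=g_{\mathrm P}-g_{\mathrm Q}$, so that $\|v\|\le2|L|_1\|k\|_\infty$.

*Step 1: the inequality.* Let $f\in\mathcal H$. Integrate (4) with $t=f(x)$ and $s=f_\varepsilon(x)$, and add $\lambda$ times the identity $\|f_\varepsilon\|^2-\|f\|^2=2\langle f,f_\varepsilon-f\rangle+\|f_\varepsilon-f\|^2$. By (2) and (5) this gives

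$$0\ge\mathcal R_\varepsilon(f_\varepsilon)-\mathcal R_\varepsilon(f)\ge\langle G(\varepsilon,f),f_\varepsilon-f\rangle+\lambda\|f_\varepsilon-f\|^2 .$$

That is,

$$\lambda\|f-f_\varepsilon\|^2\le\langle G(\varepsilon,f),f-f_\varepsilon\rangle\qquad\text{for all }f\in\mathcal H,\ \varepsilon\in[0,1]. \tag{11}$$

*Step 2: first evaluation.* Take $\varepsilon=0$ and $f=f_0+th$ with $t>0$ in (11), and divide by $t$:

$$\lambda t\|h\|^2\le\langle G(0,f_0+th),h\rangle=\langle G(0,f_0),h\rangle+t\langle S(h),h\rangle+o(t).$$

Letting $t\downarrow0$ gives $\langle G(0,f_0),h\rangle\ge0$ for every $h$, so $G(0,f_0)=0$. Dividing by $t$ once more and letting $t\downarrow0$ gives

$$\langle S(h),h\rangle\ge\lambda\|h\|^2. \tag{12}$$

By (5) we also have $G(\varepsilon,f_0)=G(0,f_0)-\varepsilon v=-\varepsilon v$. The definition of $r_\varepsilon$ in (9) therefore reads

$$G(\varepsilon,f_0+\varepsilon h)=\varepsilon\big(S(h)-v+r_\varepsilon(h)\big). \tag{13}$$

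*Step 3: second evaluation.* Let $S$ be continuous and linear. By (12), $\|S(h)\|\ge\lambda\|h\|$, so $S$ is injective and has closed range. Again by (12), only $0$ is orthogonal to this range. Hence $S$ is bijective and $\|S^{-1}\|\le1/\lambda$.

Put $u:=S^{-1}(v)$ and take $f=f_0+\varepsilon u$ in (11). The Cauchy–Schwarz inequality, (13) and (9) give

$$\lambda\|f_0+\varepsilon u-f_\varepsilon\|\le\|G(\varepsilon,f_0+\varepsilon u)\|=\varepsilon\|r_\varepsilon(u)\|=o(\varepsilon).$$

So the BIF exists and equals $S^{-1}(v)$, whose norm is at most $\|v\|/\lambda$. This proves (b), and (6) in this case.

*Step 4: the formula for $S$.* Under the hypothesis of (a), $\psi(y,\cdot)$ is continuous and has one-sided derivatives bounded by $\kappa_2$. By the mean value inequality it is $\kappa_2$-Lipschitz. Suppressing the arguments $x$ and $y$, put

$$\Delta(s):=\psi(y,f_0(x)+s)-\psi(y,f_0(x)),\qquad D(s):=\nabla^B_{2,2}L(y,f_0(x))(s).$$

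Both are jointly measurable, since $D(s)=\lim_n n\Delta(s/n)$. The quotient $\rho(s):=|\Delta(s)-D(s)|/|s|$, with $\rho(0):=0$, is bounded by $2\kappa_2$, and for each $(x,y)$ it tends to $0$ as $s\to0$. By (2),

$$\big\|G(0,f_0+h)-G(0,f_0)-2\lambda h-\mathbb E_{\mathrm P}D(h(X))\Phi(X)\big\|\le\|k\|_\infty^2\,\|h\|\;\mathbb E_{\mathrm P}\,\rho(h(X)). \tag{14}$$

If $\|h_n\|\to0$, then $h_n\to0$ pointwise, so $\mathbb E_{\mathrm P}\,\rho(h_n(X))\to0$ by dominated convergence. This proves (7). The function $D$ is linear on each half-line and hence $\kappa_2$-Lipschitz, so $S$ is Lipschitz continuous. This proves (a).

*Steps 1 to 4 are a complete proof of the theorem of CVM. The last step is needed only for the extension to general $S$.*

*Step 5: general $S$.* Put $u_\varepsilon:=(f_\varepsilon-f_0)/\varepsilon$. By (13), inequality (11) at $f=f_0+\varepsilon h$ becomes

$$\lambda\|h-u_\varepsilon\|^2\le\langle S(h)-v+r_\varepsilon(h),\,h-u_\varepsilon\rangle. \tag{15}$$

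The choice $h=0$ gives $\|u_\varepsilon\|\le\|v\|/\lambda$. Now add the inequalities (15) for $\varepsilon$ and $\varepsilon'$ at the midpoint $m:=(u_\varepsilon+u_{\varepsilon'})/2$. Since $m-u_\varepsilon=-(m-u_{\varepsilon'})$, the terms containing $S(m)-v$ cancel, and the Cauchy–Schwarz inequality gives

$$\lambda\|u_\varepsilon-u_{\varepsilon'}\|\le\|r_\varepsilon(m)-r_{\varepsilon'}(m)\|.$$

As $\|m\|\le\|v\|/\lambda$, the right-hand side tends to $0$ for $\varepsilon,\varepsilon'\downarrow0$ by (9). Hence $u_\varepsilon$ converges to some $u$ with $\|u\|\le\|v\|/\lambda$. So the BIF exists and satisfies (6).

Passing to the limit in (15) gives $\lambda\|h-u\|^2\le\langle S(h)-v,h-u\rangle$ for all $h$. In particular, $S(h)=v$ implies $h=u$. If $S$ is continuous, take $h=u+tw$, divide by $t$ and let $t\downarrow0$. Then $\langle S(u)-v,w\rangle\ge0$ for every $w$, so $S(u)=v$. This proves (c). ■

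### A.2 Calculations for the Results in Section 3

**Proof of Corollary 5.** By Remark 4 it suffices to show that $S$ exists, is Lipschitz continuous, has the stated form, and satisfies (9).

In case 1, the first three properties were proved in Step 4, which made no assumption on $G$. In case 2 we have

$$\psi(y,t)=\text{const}+\sum_{a\in K}\mathbf 1_{\{y\le t+a\}}\qquad\text{for }y-t\notin K,$$

and the values at the kinks do not affect integrals with respect to $\mathrm P(\cdot\,|x)$. Conditioning on $X$ therefore gives $G(0,f_0+h)-G(0,f_0)=2\lambda h+\mathbb E_{\mathrm P}\Delta(h(X))\Phi(X)$, where we now put

$$\Delta(s):=\sum_{a\in K}\int_0^s p\big(f_0(x)+a+t\,\big|\,x\big)\,dt,\qquad D(s):=s\sum_{a\in K}p\big(f_0(x)+a\,\big|\,x\big).$$

By the assumptions on $p$, the quotient $\rho$ formed from these functions is again uniformly bounded and tends to $0$ as $s\to0$. So (14) and dominated convergence show that $S$ is the bounded linear operator (10).

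It remains to prove (9) in both cases. Since $G(\varepsilon,\cdot)=(1-\varepsilon)G(0,\cdot)+\varepsilon G(1,\cdot)$,

$$r_\varepsilon(h)=(1-\varepsilon)\left[\frac{G(0,f_0+\varepsilon h)-G(0,f_0)}{\varepsilon}-S(h)\right]-\varepsilon S(h)+\big[G(1,f_0+\varepsilon h)-G(1,f_0)\big].$$

Let $\|h\|\le M$. The first term tends to $0$ uniformly by the definition of the B-derivative, and the second does so because $S$ is Lipschitz continuous. Put $b:=\varepsilon M\|k\|_\infty$. As $\psi(y,\cdot)$ is non-decreasing, the third term has norm at most

$$2\lambda\varepsilon M+\|k\|_\infty\,\mathbb E_{\mathrm Q}\big[\psi(Y,f_0(X)+b)-\psi(Y,f_0(X)-b)\big].$$

In both cases $\psi(Y,\cdot)$ is $\mathrm Q$-almost surely continuous at $f_0(X)$. Hence this bound, which does not depend on $h$, tends to $0$ by dominated convergence. ■
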